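\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vz}{{\bf z}}
\newcommand{\vs}{{\bf s}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Err}{\mathrm{Err}}

\title{Nearly Optimal Learning Rates for $\ell_0$-Regularized Regression\\ with Locally Adaptive Bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
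\maketitle

\begin{abstract}
Locally-Adaptive-Bandwidths (LAB) RBF kernels give each support point its own trainable bandwidth. He, He, Shi, Huang and Suykens (2024) analyzed them through an $\ell_0$-regularized least-squares model and obtained an excess risk of order $N^{-\beta/4+\xi}$, where $\beta\in(0,1]$ is the exponent of the regularization error and $\xi>0$ is arbitrary. We determine the optimal exponents for the same model when the inputs have a bounded density. Up to logarithms, the rate is $N^{-1}$ for a bounded bandwidth set, which is the case they consider, and $N^{-\beta}$ for an arbitrary one. Without any condition on the inputs, their rate improves to $N^{-1/4}$, and to $N^{-1}$ if the number of terms is capped. Their polynomial sparsity bound becomes $O(\log^dN)$. A single choice of the regularization parameter also gives the rate $(\log N/N)^{2s/(2s+d)}$ on anisotropic Besov classes, including spatially inhomogeneous classes on which linear estimators are suboptimal. The main tool is a new capacity estimate: clipped sums of $k$ Gaussians have bracketing entropy $O(k\log(2k/\epsilon))$, with no restriction on their coefficients, centers or bandwidths.
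\end{abstract}

\section{Introduction}

Gaussian kernel regression normally uses one bandwidth on the whole input space. This is a serious restriction when the target varies slowly in one region and quickly in another. To remove it, \citet{he2024} proposed LAB RBF kernels, whose estimators take the form
\begin{equation}\label{eq:lab}
f(x)=\sum_{j=1}^k\alpha_j\,\cK_{\theta_j}(x,x_{i_j}),\qquad
\cK_\theta(x,u)=\exp\{-\|\theta\odot(x-u)\|_2^2\}.
\end{equation}
Here $\odot$ is the entrywise product, the centers $x_{i_j}$ are among the $N$ training inputs, and the bandwidths $\theta_j$ are learned from a set $\Omega\subset(0,\infty)^d$. They related their interpolation algorithm to least squares with a penalty on the number $k$ of terms. Their main theorem bounds the excess risk of this $\ell_0$-regularized model by $O(N^{-\beta/4+\xi})$, and its number of terms by $O(N^{1/2-\beta/4+\xi})$.

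This rate is never faster than $N^{-1/4}$, and so it shows no advantage over a single well-tuned bandwidth. The obstacle to a sharper analysis is that the penalty does not control the coefficients. Terms with huge coefficients may nearly cancel, so a grid in the parameter space does not give a cover of the function class. The standard estimate that allows unrestricted parameters is the pseudo-dimension bound $O(k^4)$ of \citet{km1997}. Optimal rates require an estimate that is nearly linear in $k$.

We prove such an estimate and use it to obtain sharp exponents for the same model. Our contributions are as follows.
\begin{enumerate}
\item Clipped sums of $k$ Gaussians with arbitrary parameters have bracketing entropy of order at most $k\log(2k/\epsilon)$ on the unit cube (Theorem~\ref{thm:entropy}).
\item The learning rate and the sparsity bound of \citet{he2024} improve as shown in Table~\ref{tab:rates} (Theorems~\ref{thm:main} and~\ref{thm:free}). The exponents $1$ and $\beta$ are optimal.
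\item With one regularization parameter, the model adapts to unknown, anisotropic and spatially inhomogeneous smoothness (Theorem~\ref{thm:besov}). This improves the logarithmic factor in the bound of \citet{hang2021} for anisotropic Gaussian SVMs. It also covers classes on which kernel ridge regression with any prescribed kernel is polynomially slower.
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & $\Omega$ & Input distribution & Excess risk & Number of terms\\
\midrule
\citet{he2024} & bounded & arbitrary & $N^{-\beta/4+\xi}$ & $N^{1/2-\beta/4+\xi}$\\
Theorem~\ref{thm:free}(i) & bounded & arbitrary & $N^{-1/4}\log^{d+1/4}N$ & $\log^dN$\\
Theorem~\ref{thm:free}(ii), capped & bounded & arbitrary & $N^{-1}\log^{4d+1}N$ & $\log^dN$\\
Theorem~\ref{thm:main}(i) & bounded & bounded density & $N^{-1}\log^{d+1}N$ & $\log^dN$\\
Theorem~\ref{thm:main}(ii) & arbitrary & bounded density & $(N^{-1}\log^{d+1}N)^\beta$ & $N^{1-\beta}\log^dN$\\
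\bottomrule
\end{tabular}
\caption{Upper bounds under Assumptions~\ref{as:bound} and~\ref{as:D}, at a fixed confidence level.}
\label{tab:rates}
\end{table}

The capacity estimate rests on two facts. On a lattice, a sum of Gaussians is a polynomial in $O(k)$ transformed parameters, so it has few sign patterns there \citep{bw1996}. Lattice values alone can miss narrow spikes. We show that the lattice signs of polynomially many iterated Wronskians determine the sign of the function on the whole of most lattice cells.

Section~\ref{sec:model} defines the model. Section~\ref{sec:analysis} states the results and carries out the error analysis. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. The Besov rates and the lower bound are proved in the appendices.

\section{Sparse Regression with LAB RBF Kernels}\label{sec:model}

The input space $\mathcal X\subset\R^d$ is compact, and after a translation and a dilation we assume $\mathcal X\subset[0,1]^d$. The sample $\vz=\{(x_i,y_i)\}_{i=1}^N$, with $N\ge3$, is drawn independently from a distribution $\rho$ with marginal $\rho_X$ and regression function $f_\rho$. We write $\vx=(x_1,\dots,x_N)$ and
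\[
\cE_\vz(f)=\frac1N\sum_{i=1}^N(f(x_i)-y_i)^2,\qquad
\|f\|_N^2=\frac1N\sum_{i=1}^Nf(x_i)^2,\qquad
\|f\|_\rho^2=\int f^2\,d\rho_X .
\]
For functions, $\|\cdot\|_p$ denotes the Lebesgue $L^p$ norm.

\subsection{Hypothesis Space: Data-Centered Sums of Gaussians}

Fix a nonempty set $\Omega\subset(0,\infty)^d$ and a number $N_{sv}\in\{1,2,\dots\}\cup\{\infty\}$. Let $\cF_\vx$ be the set of finite sums \eqref{eq:lab} with $\alpha_j\in\R$ and $\theta_j\in\Omega$ that use at most $N_{sv}$ different bandwidths. For $f\in\cF_\vx$, let $\cR_0(f)$ be the least number of terms in such a representation. This is the part of the integral space of RKHSs over which \citet{he2024} minimize, and $\cR_0$ is their penalty.

Let $(\cH_\theta,\|\cdot\|_\theta)$ be the RKHS of $\cK_\theta$ on $\R^d$. It is translation invariant and has the orthonormal basis \citep{shs2006}
\begin{equation}\label{eq:onb}
e_\nu(x)=\sqrt{2^{|\nu|}/\nu!}\;(\theta\odot x)^\nu\,e^{-\|\theta\odot x\|_2^2},\qquad\nu\in\mathbb N_0^d .
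\end{equation}
For $v\in L^2(\rho_X)$ put $\cL_\theta v=\int\cK_\theta(\cdot,u)v(u)\,d\rho_X(u)$. The function $g=\cL_\theta v$ lies in $\cH_\theta$, and
\begin{equation}\label{eq:Lv}
\|g\|_\theta^2=\langle v,g\rangle_\rho,\qquad\|g\|_\infty\le\|g\|_\theta\le\|v\|_\rho .
\end{equation}

\subsection{The $\ell_0$-Regularized Model}

The model minimizes $\cE_\vz+\lambda\cR_0$ over $\cF_\vx$. Since the infimum need not be attained, we let $f_{\vz,\lambda}\in\cF_\vx$ be any measurable choice with
\begin{equation}\label{eq:model}
\cE_\vz(f_{\vz,\lambda})+\lambda\cR_0(f_{\vz,\lambda})\le\inf_{f\in\cF_\vx}\{\cE_\vz(f)+\lambda\cR_0(f)\}+\lambda .
\end{equation}
This includes every exact minimizer. The model \emph{capped at $K$} is obtained by adding the constraint $\cR_0(f)\le K$ to $\cF_\vx$. It is used only in Theorem~\ref{thm:free}(ii).

All results below remain true if $\cF_\vx$ is restricted to sums with pairwise different centers, which is the form of a LAB RBF interpolant. The reason is that every comparison function we construct has this form.

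\section{Approximation Analysis}\label{sec:analysis}

\subsection{Assumptions and Main Results}

The first two assumptions are those of \citet{he2024}.

\begin{assumption}\label{as:bound}
There is $M\ge1$ such that $|y|\le M$ almost surely.
\end{assumption}

\begin{assumption}\label{as:D}
There are $\beta\in(0,1]$ and $c_\beta\ge1$ such that, for all $\gamma>0$,
\[
\mathcal D(\gamma):=\inf_{\theta\in\Omega}\ \inf_{v\in L^2(\rho_X)}\big\{\|\cL_\theta v-f_\rho\|_\rho^2+\gamma\|v\|_\rho\big\}\le c_\beta\gamma^\beta .
\]
\end{assumption}

They write $\mathcal D$ in terms of the RKHS of the kernel $\int\cK_\theta(x,u)\cK_\theta(x',u)\,d\rho_X(u)$. That space is the range of $\cL_\theta$ with the quotient norm, so the definitions agree. The common variant with $\|v\|_\rho^2$ in place of $\|v\|_\rho$ is also covered. Applied at $\gamma^{2/(1+\beta)}$, it implies Assumption~\ref{as:D} with the exponent $2\beta/(1+\beta)\ge\beta$.

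\begin{assumption}\label{as:density}
The marginal $\rho_X$ has a Lebesgue density bounded by some $L\ge1$.
\end{assumption}

Let $\pi_M$ denote clipping to $[-M,M]$. We bound the excess risk and the sparsity together, through
\[
\Err(\lambda)=\|\pi_M(f_{\vz,\lambda})-f_\rho\|_\rho^2+\lambda\cR_0(f_{\vz,\lambda}).
\]
Taking $f=0$ in \eqref{eq:model} shows that $\Err(\lambda)\le5M^2+1$ for $\lambda\le1$. Throughout, $C_0\ge1$ is a sufficiently large constant that depends only on $d$, and
\[
\lambda_N=C_0M^2\,\frac{\log(LN)}{N}.
\]
The letters $C,c$ denote positive constants that may change from line to line. They may depend on $d$, $\Omega$ and the parameters in the hypotheses, but not on $N$, $N_{sv}$, $K$, $\lambda$ or $\delta$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:bound}--\ref{as:density} hold. Let $\lambda\in[\lambda_N,1]$ and $\delta\in(0,1)$.
\begin{enumerate}
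\item[(i)] If $\Omega$ is bounded, then with confidence $1-\delta$,
\begin{equation}\label{eq:bounded}
\Err(\lambda)\le C\lambda\log^d(N/\delta).
\end{equation}
\item[(ii)] For arbitrary $\Omega$, with confidence $1-\delta$,
\[
\Err(\lambda)\le C\log(2/\delta)\,(\lambda\log^dN)^\beta .
\]
If $f_\rho\ne0$, this constant also depends on a lower bound for $\|f_\rho\|_\rho$.
\end{enumerate}
\end{theorem}

The analysis of \citet{he2024} uses isotropic bandwidths from a closed interval on which the derivatives of the kernel are uniformly bounded, so their $\Omega$ is bounded.\footnote{Their statement displays the $L^2(\rho_X)$ norm without a square. Their proof identifies that quantity with the excess risk, and we read it accordingly.} The next theorem needs no hypothesis beyond theirs.

\begin{theorem}\label{thm:free}
Suppose Assumptions~\ref{as:bound} and~\ref{as:D} hold and $\Omega$ is bounded. Let $\rho_X$ be arbitrary and $\delta\in(0,1)$. Then \eqref{eq:bounded} holds with confidence $1-\delta$ in each of the following cases.
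\begin{enumerate}
\item[(i)] $C_0M^2(\log N/N)^{1/4}\le\lambda\le1$.
\item[(ii)] The model is capped at $K\ge C_1\log^d(N/\delta)$, and $C_0M^2K^3\log N/N\le\lambda\le1$. Here $C_1$ depends only on $d$, $\Omega$, $\beta$ and $c_\beta$.
\end{enumerate}
\end{theorem}

The smallest admissible values of $\lambda$ and $K$ give Table~\ref{tab:rates}. The exponent $1$ cannot be improved even for the one-parameter family $f_\rho=a\cL_\theta1$, $|a|\le1/2$. The exponent $\beta$ is optimal as well.

\begin{proposition}\label{prop:lower}
Let $\beta\in(0,1)$, let $\Omega\supset\{(t,\dots,t):t\ge1\}$, and let $\rho_X$ be uniform on $[0,1]^d$. There are constants $c_\beta$ and $c>0$ with the following property. For every $N$ and every estimator $\hat f$, some $\rho$ satisfies Assumptions~\ref{as:bound}--\ref{as:density} with $M=L=1$, has $\|f_\rho\|_\rho\ge c$, and gives $\mathbb E\|\hat f-f_\rho\|_\rho^2\ge cN^{-\beta}$.
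\end{proposition}

See Appendix~\ref{app:lower} for the proof. When $\Omega$ is bounded and $\rho_X$ is uniform, Assumption~\ref{as:D} cannot hold uniformly on a Sobolev ball, since Theorem~\ref{thm:main}(i) would then contradict the minimax lower bound. We therefore treat finite smoothness directly.

Let $\vs=(s_1,\dots,s_d)\in(0,\infty)^d$, and define $s$ by $d/s=\sum_l1/s_l$. Let $\Delta^n_{l,h}$ be the $n$th difference with step $h$ in the $l$th variable. The bounded anisotropic Besov ball $\mathcal B^\vs_p(B)$ consists of the functions $f:\R^d\to\R$ with
\[
\|f\|_p\le B,\qquad\|f\|_\infty\le B,\qquad
\|\Delta_{l,h}^{\lfloor s_l\rfloor+1}f\|_p\le Bh^{s_l}\quad(h>0,\ 1\le l\le d).
\]
For $p=2$ and $s_1=\dots=s_d$, every bounded function in $H^s(\R^d)$ lies in such a ball.

\begin{theorem}\label{thm:besov}
Suppose Assumptions~\ref{as:bound} and~\ref{as:density} hold, and $f_\rho$ is the restriction of a function in $\mathcal B^\vs_p(B)$. Let $\lambda\in[\lambda_N,1]$ and $\delta\in(0,1)$. Then
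\begin{equation}\label{eq:besov}
\Err(\lambda)\le C\log(2/\delta)\,\lambda^{2s/(2s+d)}
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item[(i)] With confidence $1-\delta$, if $p=2$ and $s_1=\dots=s_d$. Here $\Omega$ and $N_{sv}$ are arbitrary.
\item[(ii)] With confidence $1-\delta-C\exp(-N^c)$, if $1\le p\le2$, $s/d>1/p-1/2$, $\Omega\supset[1,\infty)^d$, $N_{sv}\ge\log_2N+2$, and the density of $\rho_X$ is at least $1/L$ on $[0,1]^d$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:besov} for the proof. The choice $\lambda=\lambda_N$ involves none of $\beta$, $\vs$, $p$ and $B$. It gives excess risk $O((\log N/N)^{2s/(2s+d)})$ with $O((N/\log N)^{d/(2s+d)})$ terms. The exponent $2s/(2s+d)$ is the minimax one \citep{stone1982,suzuki2021}.

\subsection{Framework of Convergence Analysis}

For integers $k,D\ge1$, let
\[
\cG_{k,D}=\Big\{\sum_{j=1}^k\alpha_je^{q_j}:\ \alpha_j\in\R,\ q_j\text{ a real polynomial on $\R^d$ of degree at most }D\Big\}.
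\]
These classes do not depend on the sample. Every $f\in\cF_\vx$ lies in $\cG_{k,2}$ with $k=\max\{\cR_0(f),1\}$.

We call $\lambda$ \emph{admissible} if, for every $\delta\in(0,1)$, with confidence $1-\delta/3$,
\begin{equation}\label{eq:uniform}
\|\pi_M(f)-f_\rho\|_\rho^2\le2\{\cE_\vz(\pi_M(f))-\cE_\vz(f_\rho)\}+\lambda k+\frac{CM^2\log(3/\delta)}N
\end{equation}
holds for all $k\ge1$ and all $f\in\cG_{k,2}$. For the capped model we require this only for $k\le K$. The following lemma reduces the analysis to finding one good comparison function.

\begin{lemma}\label{lem:oracle}
Suppose Assumption~\ref{as:bound} holds and $\lambda$ is admissible. Let $f_\vx$ be a feasible function for the model that depends only on the inputs. With confidence $1-2\delta/3$,
\[
\Err(\lambda)\le4\|f_\vx-f_\rho\|_N^2+2\lambda\cR_0(f_\vx)+3\lambda+\frac{CM^2\log(3/\delta)}N .
\]
\end{lemma}

\begin{proof}
Put $t=\log(3/\delta)$. Clipping does not increase $\cE_\vz$. Hence \eqref{eq:uniform} and \eqref{eq:model} give
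\begin{align*}
\Err(\lambda)&\le2\{\cE_\vz(f_{\vz,\lambda})+\lambda\cR_0(f_{\vz,\lambda})-\cE_\vz(f_\rho)\}+\lambda+CM^2t/N\\
&\le2\{\cE_\vz(f_\vx)-\cE_\vz(f_\rho)\}+2\lambda\cR_0(f_\vx)+3\lambda+CM^2t/N .
\end{align*}
Let $h=f_\vx-f_\rho$ and $\varepsilon_i=y_i-f_\rho(x_i)$. The last term in braces equals $\|h\|_N^2-\frac2N\sum_i\varepsilon_ih(x_i)$. Given $\vx$, the $\varepsilon_i$ are independent and centered, and each lies in an interval of length $2M$. By Hoeffding's inequality, with confidence $1-\delta/3$,
\[
-\frac2N\sum_i\varepsilon_ih(x_i)\le2M\|h\|_N\sqrt{2t/N}\le\|h\|_N^2+2M^2t/N .\qedhere
\]
\end{proof}

We will also use a standard consequence of Bernstein's inequality. For a fixed bounded function $H$, with confidence $1-\delta/3$,
\begin{equation}\label{eq:bern}
\|H\|_N^2\le2\|H\|_\rho^2+2\|H\|_\infty^2\log(3/\delta)/N .
\end{equation}

\subsection{Sample Error Estimation via Wronskians}

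A bracket $[g_-,g_+]$ is the set of functions $g$ with $g_-\le g\le g_+$ at every point of $[0,1]^d$.

\begin{theorem}\label{thm:entropy}
Let $k\ge1$ and $\epsilon\in(0,1)$. The class $\pi_M(\cG_{k,D})$ is covered by at most $\exp\{Ck\log(2k/\epsilon)\}$ brackets with
\[
-M\le g_-\le g_+\le M,\qquad\int_{[0,1]^d}(g_+-g_-)\,dx\le M\epsilon .
\]
The constant $C$ depends only on $d$ and $D$.
\end{theorem}

In this subsection signs take values in $\{-1,0,1\}$, and $W(\cdot)$ denotes the Wronskian. We begin with a one-variable lemma, whose argument goes back to \citet{polya1922}.

\begin{lemma}\label{lem:wronski}
Let $u,u_1,\dots,u_r$ be real analytic on $\R$. Put $W_m=W(u_1,\dots,u_m)$ and $U_m=W(u_1,\dots,u_m,u)$, with $W_0=1$ and $U_0=u$. Suppose that $U_r\equiv0$ and that $W_1,\dots,W_r$ have no zero in an interval $I$.
\begin{enumerate}
\item[(a)] If $u\not\equiv0$, then $u$ has at most $r-1$ zeros in $I$.
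\item[(b)] If $I$ is compact and each $U_m$ has equal signs at its two endpoints, then $u$ has constant sign on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Jacobi's identity for Wronskians gives, on $I$,
\[
(U_{m-1}/W_m)'=W_{m-1}U_m/W_m^2,\qquad1\le m\le r .
\]
For (a), let $m\le r$ be the least index with $U_m\equiv0$. Then $U_{m-1}/W_m$ is a nonzero constant on $I$, so $U_{m-1}$ has no zero there. By Rolle's theorem, $U_{j-1}$ has at most one more zero than $U_j$ for $j<m$.

For (b), argue downward from $U_r\equiv0$. If $U_m$ has constant sign on $I$, then $U_{m-1}/W_m$ is monotone. Its signs at the endpoints agree, so its sign is constant, and so is that of $U_{m-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
By scaling we may take $M=1$. In this proof constants depend only on $d$ and $D$. Let $\omega$ list the $\alpha_j$ and the coefficients of the $q_j$, and let $f_\omega$ be the corresponding sum. Put $q_0=0$. An \emph{expression of degree at most $A$} is a sum
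\[
F(x,\omega)=\sum_{j=0}^kF_j,\qquad F_j=P_j(x,\omega)\,e^{q_j(x)},
\]
where each $P_j$ is a polynomial of total degree at most $A$ in $(x,\omega)$. Differentiating in $x_l$ raises the degree by at most $D$. Polynomials in $(x,\omega)$ are expressions, through the term $j=0$.

\medskip\noindent\emph{Step 1: zeros on lines.}
Fix $\omega$, and let $u$ be the restriction of such an expression to an axis-parallel line. Suppose $u\not\equiv0$. Among the restricted terms choose a basis $u_1,\dots,u_r$ of their span. Then $r\le k+1$ and $U_r\equiv0$. Linearly independent analytic functions have a Wronskian that is not identically zero. So each $W_m$ is an exponential times a nonzero polynomial of degree at most $(k+1)(A+kD)$. Together the $W_m$ have at most $Z_0=(k+1)^2(A+kD)$ real zeros. Applying Lemma~\ref{lem:wronski}(a) on each complementary interval, we see that $u$ has at most
\begin{equation}\label{eq:zeros}
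Z=Z_0+k(Z_0+1)
\end{equation}
real zeros.

\medskip\noindent\emph{Step 2: a family of test functions.}
Let $F$ be an expression of degree at most $A$, and let $l$ be a coordinate direction. Take Wronskians with respect to $x_l$. Select terms $F_{j_1},F_{j_2},\dots$ one at a time, subject to $W(F_{j_1},\dots,F_{j_m})\not\equiv0$ as a function of $(x,\omega)$. Stop, at some $r\le k+1$, when no term can be added. By linearity, $W(F_{j_1},\dots,F_{j_r},F)\equiv0$. For $0\le m\le r$, define
\[
\widetilde W_m=e^{-q_{j_1}-\dots-q_{j_m}}\,W(F_{j_1},\dots,F_{j_m}),\qquad
\widetilde U_m=e^{-q_{j_1}-\dots-q_{j_m}}\,W(F_{j_1},\dots,F_{j_m},F).
\]
Each $\widetilde W_m$ is a nonzero polynomial in $(x,\omega)$, each $\widetilde U_m$ is an expression, and $\widetilde U_0=F$. All have degree at most $(k+2)(A+(k+1)D)$.

Let $T=\lceil2/\epsilon\rceil$ and $\cU_d=\{f_\omega-i/T:i=-T,\dots,T\}$. For $l=d,\dots,1$, let $\cU_{l-1}$ consist of all the $\widetilde U_m$ obtained from members of $\cU_l$ in direction $l$. Thus $\cU_l\subset\cU_{l-1}$. Let $\cW$ collect all the polynomials $\widetilde W_m$ that arise, and put
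\[
\cT=\cU_0\cup\{\partial_x^\nu P:\ P\in\cW,\ \nu\in\mathbb N_0^d\}.
\]
This is a fixed finite family of functions of $(x,\omega)$. Since there are only $d$ rounds, its members are expressions of degree at most $(2k)^C$, and $|\cT|\le T(2k)^C$. In particular, \eqref{eq:zeros} applies to all of them with $Z\le(2k)^C$.

Call $\omega$ \emph{generic} if $P(\cdot,\omega)\not\equiv0$ for every $P\in\cW$. The other parameters lie in a proper algebraic subset, so generic parameters are dense.

\medskip\noindent\emph{Step 3: signs on good cells.}
Fix a generic $\omega$. Divide the unit cube into $G^d$ congruent cells, where $G$ is chosen in Step 4. Call a closed cell $Q=\prod_i[a_i,b_i]$ \emph{good} if each member of $\cT$ has the same sign at all vertices of $Q$. We claim that every member of $\cU_d$ has constant sign on a good cell. Put
\[
Q_l=\prod_{i\le l}[a_i,b_i]\times\prod_{i>l}\{a_i,b_i\}.
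\]
Then $Q_0$ is the vertex set and $Q_d=Q$. Moreover, $Q_l$ is a union of segments in direction $l$ with both endpoints in $Q_{l-1}$.

First let $P\in\cW$. Suppose every $\partial_x^\nu P$ has constant sign on $Q_{l-1}$, which is true for $l=1$. On each of these segments, argue by downward induction on $\nu_l$, starting from a derivative that vanishes identically. If $\partial_l\partial_x^\nu P$ has constant sign, then $\partial_x^\nu P$ is monotone with equal signs at the endpoints, and so it has constant sign. Hence every $\partial_x^\nu P$ has constant sign on $Q_l$. It follows that $P$ has constant sign on $Q$. That sign is nonzero because $\omega$ is generic. Thus no member of $\cW$ vanishes anywhere on $Q$.

Now suppose every member of $\cU_{l-1}$ has constant sign on $Q_{l-1}$, which is again true for $l=1$. Let $F\in\cU_l$. On each segment in direction $l$ that makes up $Q_l$, the hypotheses of Lemma~\ref{lem:wronski}(b) hold for $u=F$ and $u_m=F_{j_m}$. So $F$ keeps on $Q_l$ the sign that it has on $Q_{l-1}$. The case $l=d$ is the claim.

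\medskip\noindent\emph{Step 4: most cells are good.}
A cell that is not good has an edge at whose endpoints some member of $\cT$ has different signs. That member is not identically zero on the line through the edge, and it has a zero on the edge. By Step 1, each member of $\cT$ produces at most $2Z$ such edges on each of the $d(G+1)^{d-1}$ lattice lines. An edge belongs to at most $2^{d-1}$ cells. The cells that are not good therefore have total volume at most $C|\cT|Z/G$. We fix an integer $G\le(2k/\epsilon)^C$, independent of $\omega$, that makes this at most $\epsilon/4$.

\medskip\noindent\emph{Step 5: counting sign tables.}
The \emph{sign table} of $\omega$ lists the signs of all members of $\cT$ at all lattice points. Write $q_j(x)=\sum_{|\nu|\le D}w_{j\nu}x^\nu$. As in \citet{bw1996}, introduce the variables $z_{j\nu}=\exp(w_{j\nu}G^{-|\nu|})$. At the lattice point $n/G$, with $n\in\{0,\dots,G\}^d$, we have
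\[
e^{q_j(n/G)}=\prod_\nu z_{j\nu}^{\,n^\nu}.
\]
Each entry of the table is thus the sign of a fixed polynomial in $(\omega,z)$. There are at most $Ck$ variables. The number of entries and the degrees are at most $(2k/\epsilon)^C$.

By the theorem of \citet{warren1968}, in the form given by \citet{gj1995}, $S$ real polynomials of degree at most $E$ in $v\le S$ variables have at most $(8eES/v)^v$ sign patterns. We may repeat polynomials to ensure $S\ge v$, and treating $z$ as independent of $\omega$ can only add patterns. So there are at most $\exp\{Ck\log(2k/\epsilon)\}$ sign tables.

\medskip\noindent\emph{Step 6: the brackets.}
Assign each boundary point to one adjacent cell, so that the cells partition the cube. The sign table of a generic $\omega$ determines which cells are good. By Step 3 it also determines, on each good cell, the sign of every $f_\omega-i/T$. Hence it determines a closed subinterval of $[-1,1]$, of length at most $1/T$, that contains the values of $\pi_1(f_\omega)$ on that cell. On the other cells use $[-1,1]$. This defines one bracket for each table, of width at most $1/T+2\cdot\epsilon/4\le\epsilon$.

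A finite union of brackets is closed under pointwise limits. Since generic parameters are dense, these brackets cover all of $\pi_1(\cG_{k,D})$.
\end{proof}

We can now identify the admissible values of $\lambda$.

\begin{proposition}\label{prop:sample}
Under Assumption~\ref{as:bound}, $\lambda$ is admissible in each of the following cases.
\begin{enumerate}
\item[(a)] Assumption~\ref{as:density} holds and $\lambda\ge\lambda_N$.
\item[(b)] $\lambda\ge C_0M^2(\log N/N)^{1/4}$.
\item[(c)] The model is capped at $K$ and $\lambda\ge C_0M^2K^3\log N/N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Here constants depend only on $d$. For $|g|\le M$ put
\[
\mathcal S(g)=\|g-f_\rho\|_\rho^2-2\{\cE_\vz(g)-\cE_\vz(f_\rho)\}.
\]
We always have $\mathcal S(g)\le12M^2$.

(a) For $k>N$ we have $\lambda k\ge12M^2$, so we may assume $k\le N$. Apply Theorem~\ref{thm:entropy} with $D=2$ and $\epsilon=1/(LN)$. Each bracket then satisfies $\int(g_+-g_-)\,d\rho_X\le M/N$. Fix a bracket, and put $a=\|g_--f_\rho\|_\rho^2$ and
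\[
\zeta(x,y)=(g_-(x)-y)^2-(f_\rho(x)-y)^2-4M(g_+(x)-g_-(x)).
\]
Every $g$ in the bracket satisfies
\[
\cE_\vz(g)-\cE_\vz(f_\rho)\ge\frac1N\sum_i\zeta(x_i,y_i),\qquad\|g-f_\rho\|_\rho^2\le a+\frac{4M^2}N .
\]
Also $|\zeta|\le12M^2$, $\mathbb E\zeta\ge a-4M^2/N$ and $\mathbb E\zeta^2\le32M^2a+64M^4/N$. For $t\ge1$, Bernstein's inequality gives
\[
\frac1N\sum_i\zeta(x_i,y_i)\ge\frac a2-\frac{CM^2t}N
\]
with confidence $1-e^{-t}$. On this event, $\mathcal S(g)\le CM^2t/N$ throughout the bracket. Take $t=Ck\log(2kLN)+k+\log(3/\delta)$, and apply a union bound over the brackets and over $k$. The total failure probability is at most $\delta/3$. Since $\log(2kLN)\le3\log(LN)$, we obtain \eqref{eq:uniform}.

(b) and (c) rest on two published results. First, a Boolean class with $v$ real parameters, computed by $n$ arithmetic operations, exponentiations and comparisons, has VC dimension $O(v^2n^2)$ \citep[Theorem~8.14]{ab1999}. Hence $\pi_M(\cG_{k,2})$ has pseudo-dimension at most $Ck^4$. Second, a class bounded by $M$, of pseudo-dimension at most $V\ge1$, satisfies $\sup_g\mathcal S(g)\le CM^2(V\log N+t)/N$ with confidence $1-e^{-t}$ \citep[Theorems~9.4 and~11.4]{gkkw2002}.

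Take $t=k+\log(3/\delta)$ and a union bound over $k$, and recall that $\mathcal S\le12M^2$. With confidence $1-\delta/3$, for all $k$ and all $f\in\cG_{k,2}$,
\[
\mathcal S(\pi_M(f))\le CM^2\min\Big\{\frac{k^4\log N}N,\,1\Big\}+\frac{CM^2\log(3/\delta)}N .
\]
The minimum is at most $k(\log N/N)^{1/4}$. For $k\le K$ it is also at most $kK^3\log N/N$.
\end{proof}

Inequality \eqref{eq:uniform} does not require $f$ to be a minimizer. It therefore also bounds the risk of a LAB RBF interpolant trained by gradient descent, in terms of its empirical error and its number of support points.

\subsection{Bounding the Hypothesis Error by Volume Maximization}

The comparison function must have its centers at the inputs. The next lemma achieves this for every configuration of inputs, by the maximal-volume principle \citep{gt2001}. Put $V_\theta=\prod_{l=1}^d\lceil\theta_l\rceil$, where $\theta_l$ is the $l$th coordinate of $\theta$.

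\begin{lemma}\label{lem:centers}
Let $\theta\in(0,\infty)^d$, $g\in\cH_\theta$, $m\in\mathbb N$ and $x_1,\dots,x_N\in[0,1]^d$. There is a linear combination $f$ of at most $V_\theta m^d$ of the functions $\cK_\theta(\cdot,x_i)$ such that
\[
\max_{i\le N}|f(x_i)-g(x_i)|\le2V_\theta m^d\sqrt{d^m/m!}\;\|g\|_\theta .
\]
\end{lemma}

\begin{proof}
Put $n=V_\theta m^d$, $\epsilon=\sqrt{d^m/m!}$ and $v_i=\cK_\theta(\cdot,x_i)$. Divide the cube into $V_\theta$ boxes whose $l$th side is at most $1/\theta_l$. Let $E$ be the span of the functions $e_\nu(\cdot-u)$, where $|\nu|<m$ and $u$ is the center of a box. Then $\dim E\le n$. If $x_i$ lies in the box with center $u$, then $a:=2\|\theta\odot(x_i-u)\|_2^2\le d$. By \eqref{eq:onb},
\[
\operatorname{dist}(v_i,E)^2\le\sum_{|\nu|\ge m}e_\nu(x_i-u)^2=e^{-a}\sum_{j\ge m}\frac{a^j}{j!}\le\frac{a^m}{m!}\le\epsilon^2 .
\]

We claim that at most $n$ of the $v_i$ span a space $V$ with $\operatorname{dist}(v_i,V)\le(n+1)\epsilon$ for all $i$. This is clear if the span of all the $v_i$ has dimension at most $n$. Otherwise choose $n$ of them whose parallelepiped has maximal volume. Call them $v_1,\dots,v_n$ and let $V$ be their span. Consider another of the vectors, say $v_{n+1}\notin V$.

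For $j\le n+1$, let $h_j$ be the distance from $v_j$ to the span of the other $n$ vectors. The product of $h_j$ and the volume of those $n$ vectors does not depend on $j$. By maximality, $h_{n+1}\le h_j$ for every $j$. The projections of $v_1,\dots,v_{n+1}$ on $E$ satisfy a linear relation with coefficients $a_j$, which we normalize so that $\max_j|a_j|=|a_{j_0}|=1$. Then
\[
h_{n+1}\le h_{j_0}\le\Big\|\sum_ja_jv_j\Big\|_\theta\le(n+1)\epsilon ,
\]
which proves the claim. Let $f=P_Vg$ be the orthogonal projection of $g$ on $V$. Then $|g(x_i)-f(x_i)|=|\langle g,v_i-P_Vv_i\rangle_\theta|\le2n\epsilon\|g\|_\theta$.
\end{proof}

The function $f$ uses a single bandwidth, so for $\theta\in\Omega$ it lies in $\cF_\vx$ for every $N_{sv}$.

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:free}]
In every case, $\lambda$ is admissible by Proposition~\ref{prop:sample}, and $\lambda\ge1/N$. Apply Assumption~\ref{as:D} with $\gamma=(\delta/N)^{1/\beta}$. With \eqref{eq:Lv}, this gives $\theta\in\Omega$ and $g=\cL_\theta v$ such that
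\[
\|g-f_\rho\|_\rho^2\le2c_\beta\delta/N,\qquad\|g\|_\theta\le2c_\beta(N/\delta)^{1/\beta}.
\]
By Markov's inequality, $\|g-f_\rho\|_N^2\le6c_\beta/N$ with confidence $1-\delta/3$.

Since $\Omega$ is bounded, $V_\theta\le C$. Lemma~\ref{lem:centers} with $m=\lceil C\log(N/\delta)\rceil$ gives a function $f_\vx$ with
\[
\|f_\vx-g\|_N^2\le1/N,\qquad\cR_0(f_\vx)\le C_1\log^d(N/\delta).
\]
This function is feasible in the capped model too. Lemma~\ref{lem:oracle} now yields \eqref{eq:bounded}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $\gamma=\lambda\log^dN$, so that $\gamma\ge\lambda\ge1/N$. If $f_\rho=0$, apply Lemma~\ref{lem:oracle} with $f_\vx=0$. Otherwise fix $\gamma_0\in(0,1]$ with $2c_\beta\gamma_0^\beta\le\|f_\rho\|_\rho^2/4$. For $\gamma>\gamma_0$ the result follows from $\Err(\lambda)\le5M^2+1$.

Let $\gamma\le\gamma_0$. Assumption~\ref{as:D} gives $\theta\in\Omega$ and $g=\cL_\theta v$ with
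\[
\|g-f_\rho\|_\rho^2\le2c_\beta\gamma^\beta,\qquad\|v\|_\rho\le2c_\beta\gamma^{\beta-1}.
\]
In particular, $\|f_\rho\|_\rho/2\le\|g\|_\rho\le2M$. The lower bound limits the size of $\theta$. Indeed, by Schur's test and Assumption~\ref{as:density}, the norm of $\cL_\theta$ on $L^2(\rho_X)$ is at most
\[
\sup_x\int\cK_\theta(x,u)\,d\rho_X(u)\le L\prod_{l=1}^d\min\{1,\sqrt\pi/\theta_l\}\le\frac{4^dL}{V_\theta}.
\]
Therefore $V_\theta\le4^dL\|v\|_\rho/\|g\|_\rho\le C\gamma^{\beta-1}$. By \eqref{eq:Lv} we also have $\|g\|_\infty^2\le\|g\|_\theta^2\le C\gamma^{\beta-1}$. Both bounds are at most $CN$.

Lemma~\ref{lem:centers} with $m=\lceil C\log N\rceil$ gives a function $f_\vx$ with
\[
\|f_\vx-g\|_N^2\le1/N,\qquad\lambda\cR_0(f_\vx)\le C\lambda\gamma^{\beta-1}\log^dN=C\gamma^\beta .
\]
By \eqref{eq:bern}, with confidence $1-\delta/3$,
\[
\|g-f_\rho\|_N^2\le C\gamma^\beta+C\gamma^{\beta-1}\log(3/\delta)/N\le C\gamma^\beta\log(3/\delta).
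\]
Lemma~\ref{lem:oracle} completes the proof.
\end{proof}

\section{Related Works}\label{sec:related}

\textbf{LAB RBF kernels and sparse kernel regression.}
The model, Assumptions~\ref{as:bound} and~\ref{as:D}, and the joint study of risk and sparsity are due to \citet{he2024}. Their proof passes through the $\ell_q$-regularized estimators of \citet{shi2019} and a Rademacher chaos bound. We use neither. In particular, we do not rely on their sample error lemma, whose proof bounds the Gaussian RKHS norm of a clipped function by $M$; a clipped function need not belong to that space. \citet{lin2014} obtained almost optimal Sobolev rates for $\ell_q$ penalties with $q>0$ and one tuned bandwidth.

\medskip\noindent\textbf{Capacity of RBF networks.}
Oracle inequalities with a penalty of order $k\log N/N$ are classical for RBF networks with bounded coefficients \citep{kl1998}, and for clipped combinations from a finite dictionary \citep{bcdd2008}. Lemma~\ref{lem:oracle} follows this pattern, but model \eqref{eq:model} has neither restriction. For unrestricted parameters, \citet{km1997} give a bound of order $k^4$, and \citet{bw1996} give a nearly linear bound for lattice inputs. Related counting arguments give lower bounds for approximation by Gaussians \citep{mm2001}. Counting zeros by Wronskians, as in Step 1, is the method of \citet{vvdp1975} and \citet{kpt2015}. The new part of Theorem~\ref{thm:entropy} is the passage from lattice signs to pointwise brackets in Steps 2--4.

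\medskip\noindent\textbf{Learning rates for Gaussian kernels.}
\citet{es2013} proved the rate $N^{-2s/(2s+d)+\xi}$ for Gaussian SVMs. \citet{hang2021} proved $N^{-2s/(2s+d)}\log^{d+1}N$ on anisotropic Besov classes with $p\ge2$, and \citet{lsy2026} developed Gaussian approximation of $B^s_{2,\infty}$ on manifolds. For ridge regression with a fixed Gaussian kernel, minimax Sobolev rates are known \citep{lr2024}, as is the polylogarithmic effective dimension \citep{belkin2018}. What Theorems~\ref{thm:main}(i) and~\ref{thm:besov}(i) add is that the exponents survive when every term has a free bandwidth and no norm is penalized.

\medskip\noindent\textbf{Spatial adaptation.}
For $p<2$, linear estimators miss the minimax rate by a power of $N$, while wavelet shrinkage and deep ReLU networks attain it up to at most logarithmic factors \citep{dj1998,suzuki2021}. Theorem~\ref{thm:besov}(ii) places the $\ell_0$-regularized LAB RBF model in the second group. Its proof distributes a budget of Gaussians among wavelet-type atoms, an idea of \citet{dr2010} and \citet{hr2010}. The latter paper treats deterministic isotropic approximation with freely placed centers. Here the centers must be random sample points inside the domain.

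\section{Conclusion}\label{sec:conclusion}

We showed that the number of terms alone controls the capacity of a clipped sum of Gaussians, nearly linearly, when the inputs have a bounded density. As a result, the $\ell_0$-regularized LAB RBF model attains optimal exponents with one regularization parameter, both under the regularization error condition and on Besov classes.

Three questions remain open. We have not shown that the logarithmic factors are necessary. For arbitrary input distributions and no cap we obtain only the exponent $1/4$, and a nearly linear pseudo-dimension bound would raise it to $1$. Finally, the rates concern global near-minimizers of \eqref{eq:model}, and we make no claim that a gradient method finds one.

\appendix

\section{Proof of Theorem~\ref{thm:besov}}\label{app:besov}

Let $f\in\mathcal B^\vs_p(B)$ extend $f_\rho$. By Proposition~\ref{prop:sample}(a), $\lambda$ is admissible, and $\lambda\ge1/N$. We use two classical facts about a polynomial $P$ of degree at most $n\ge1$ in each variable \citep{dl1993}. With suprema taken over $[0,1]^d$, its coefficients are at most $C^n\sup|P|$ in absolute value, and Markov's inequality gives $\sup|\partial_lP|\le2n^2\sup|P|$.

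\subsection{Part (i): a single bandwidth}

Fix $\theta\in\Omega$ and put $m=\lceil\lambda^{-1/(2s+d)}\rceil$. Let $\chi$ be smooth, compactly supported in $(-2,2)^d$, and equal to $1$ on $[0,1]^d$. Put $F(x)=\chi(x)f(x)e^{\|\theta\odot x\|_2^2}$. The space $B^s_{2,\infty}$ is stable under smooth cutoffs and smooth changes of variables. Hence $F(2\cos u_1,\dots,2\cos u_d)$ is bounded and belongs to the periodic space $B^s_{2,\infty}$, with both norms at most $C$.

Its tensor-product de la Vall\'ee Poussin mean of order $m$ is even in each variable, is bounded by $C$, and has $L^2$ error at most $Cm^{-s}$. Returning to the variable $x$, we obtain a polynomial $P=\sum_\nu a_\nu x^\nu$, of degree less than $2m$ in each variable, with
\[
\sup_{[0,1]^d}|P|\le C,\qquad\|P-F\|_{L^2([0,1]^d)}\le Cm^{-s}.
\]
Put $g(x)=P(x)e^{-\|\theta\odot x\|_2^2}$. Then $|g|\le C$ on the cube and $\|g-f_\rho\|_\rho^2\le Cm^{-2s}$. Since $|a_\nu|\le C^m$, formula \eqref{eq:onb} gives
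\[
\|g\|_\theta^2=\sum_\nu\frac{a_\nu^2\,\nu!}{2^{|\nu|}\theta^{2\nu}}\le C^mm^{2dm}.
\]
Apply Lemma~\ref{lem:centers} with $(2d+1)m$ in place of $m$, and use $n!\ge(n/e)^n$. We obtain $f_\vx$ with
\[
\cR_0(f_\vx)\le Cm^d,\qquad\|f_\vx-g\|_N^2\le C^mm^{-m}\le Cm^{-2s}.
\]
By \eqref{eq:bern} and Lemma~\ref{lem:oracle}, with confidence $1-\delta$ we have $\Err(\lambda)\le C(m^{-2s}+\lambda m^d+\log(3/\delta)/N)$. This gives \eqref{eq:besov}.\qed

\subsection{Part (ii): locally adaptive bandwidths}

We first approximate one smooth atom by Gaussians with scattered centers. The centers lie in a unit cube that need not contain the support of the atom, which lets us handle the boundary of the domain. The proof uses the norming-set method of \citet{jsw1999}. Put $w(y)=\prod_l(1+y_l^2)^{-1}$.

\begin{lemma}\label{lem:atom}
Let $R\in\mathbb N$ and $\Psi(y)=\prod_l\psi_l(y_l)$ with $\psi_l\in C_c^{2R+4}(\R)$. Put $A=4d(2d+2)^2$. Let $m\in\mathbb N$, and let $S$ contain one point from each of the $(Am^2)^d$ congruent subcubes of $[0,1]^d$. There is a linear combination $F$ of the functions $e^{-\|y-u\|_2^2}$, $u\in S$, such that
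\[
|F(y)-\Psi(y)|\le Cm^{-R}w(y),\qquad y\in\R^d .
\]
The constant depends only on $\Psi$, $R$ and $d$.
\end{lemma}

\begin{proof}
The orthonormal Hermite functions $h_j$ satisfy $-h_j''+t^2h_j=(2j+1)h_j$ and $|h_j|\le1$. Their three-term recurrence gives $(1+t^2)|h_j(t)|\le C(j+1)$. Applying the differential operator $R+2$ times shows that the Hermite coefficients of $\psi_l(t/\sqrt2)$ are $O((j+1)^{-R-2})$. Truncate each expansion at $j<m$ and multiply over $l$. We obtain a polynomial $P=\sum_\nu a_\nu y^\nu$, of degree less than $m$ in each variable, with
\begin{equation}\label{eq:hermite}
|\Psi(y)-P(y)e^{-\|y\|_2^2}|\le Cm^{-R}w(y).
\end{equation}
In particular $|P|\le C$ on $[0,1]^d$, so $|a_\nu|\le C^m$.

Let $n=(2d+2)m$. On polynomials $q$ of total degree less than $n$, define the functional
\[
\Lambda q=\sum_\nu a_\nu2^{-|\nu|}\,\partial^\nu q(0).
\]
Since $\nu!\le m^{dm}$, we have $|\Lambda q|\le C^mm^{dm}\sup_{[0,1]^d}|q|$. The subcubes have side $1/(4dn^2)$, so Markov's inequality gives $\sup_{[0,1]^d}|q|\le2\max_S|q|$. By the Hahn--Banach theorem there are weights $c_u$ such that, for all such $q$,
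\[
\Lambda q=\sum_{u\in S}c_uq(u),\qquad\sum_{u\in S}|c_u|\le C^mm^{dm}.
\]
Define
\[
F(y)=\sum_{u\in S}c_ue^{\|u\|_2^2}e^{-\|y-u\|_2^2}=e^{-\|y\|_2^2}\sum_{u\in S}c_ue^{2\langle y,u\rangle}.
\]
The Taylor polynomial $q_y(u)=\sum_{j<n}(2\langle y,u\rangle)^j/j!$ satisfies $\Lambda q_y=P(y)$. Bounding the Taylor remainder with $\|u\|_2\le\sqrt d$, we get
\[
|F(y)-P(y)e^{-\|y\|_2^2}|\le C^mm^{dm}\,\frac{(2\sqrt d\,\|y\|_2)^n}{n!}\,e^{2\sqrt d\|y\|_2-\|y\|_2^2}.
\]
Now use $t^ne^{-t^2/2}\le n^{n/2}$ and $n!\ge(n/e)^n$. The right side is at most
\[
C^mm^{dm}n^{-n/2}\,e^{2\sqrt d\|y\|_2-\|y\|_2^2/2}\le C^mm^{-m}w(y)\le Cm^{-R}w(y).
\]
Together with \eqref{eq:hermite}, this proves the lemma.
\end{proof}

We turn to part (ii). Put $r=s/d$ and $\tau=2/(2r+1)$. The condition on $s$ says that $\tau<p$, and
\[
r\tau=1-\tau/2=2s/(2s+d).
\]
Fix $\eta>0$ with $2d\eta<\tau$ and $\tau/p+d\eta<1$, and put $R=\lceil1/\eta\rceil$.

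\medskip\noindent\emph{Step 1: a multiscale expansion.}
Let $\phi\in C_c^{2R+4}(\R)$ be an orthonormal Daubechies scaling function whose shifts reproduce polynomials of degree at most $\max_l\lfloor s_l\rfloor$. Put $\Phi(y)=\prod_l\phi(y_l)$. For $n\ge0$ and $\kappa\in\mathbb Z^d$, define
\[
\theta^{(n)}_l=2^{\lfloor nr/s_l\rfloor},\qquad\Phi_{n\kappa}(x)=\Phi(\theta^{(n)}\odot x-\kappa).
\]
Since $\sum_lr/s_l=1$, we have $2^{n-d}\le\prod_l\theta^{(n)}_l\le2^n$.

Let $E_n$ be the projection associated with the orthogonal system $(\Phi_{n\kappa})_\kappa$. It is a product of $d$ univariate projections, which are uniformly bounded on $L^p$ and $L^\infty$. The Jackson estimate for scaling functions \citep[Chapter~3]{cohen2003}, applied in the $l$th variable, bounds the $L^p$ error of the $l$th factor by
\[
C\sup_{0<h\le1/\theta_l^{(n)}}\|\Delta_{l,h}^{\lfloor s_l\rfloor+1}f\|_p\le C2^{-nr}.
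\]
Hence $\|f-E_nf\|_p\le C2^{-nr}$ and $\|E_nf\|_\infty\le C$. Put $J=\lceil(\tau/p)\log_2(1/\lambda)\rceil$. Since $p\le2$,
\begin{equation}\label{eq:tail}
\|f-E_Jf\|_2^2\le C\|f-E_Jf\|_p^p\le C\lambda^{r\tau}.
\end{equation}

The ranges of the $E_n$ are nested. With $E_{-1}=0$ we may therefore write $E_nf-E_{n-1}f=\sum_\kappa a_{n\kappa}\Phi_{n\kappa}$. Orthogonality, compact support and H\"older's inequality give
\[
|a_{n\kappa}|\le C,\qquad\sum_\kappa|a_{n\kappa}|^p\le C2^{n(1-rp)}.
\]
From now on we keep only the at most $C2^n$ indices $\kappa$ for which the support of $\Phi_{n\kappa}$ meets the unit cube. Put $b_{n\kappa}=2^{-n/2}|a_{n\kappa}|$, so that $\sum_\kappa b_{n\kappa}^p\le C2^{-n(p/\tau-1)}$. For every $t>0$,
\begin{equation}\label{eq:mu}
\sum_\kappa\min\{b_{n\kappa},t\}^2\le Ct^2\mu_n(t),\qquad\mu_n(t):=\min\{2^n,\ t^{-p}2^{-n(p/\tau-1)}\}.
\end{equation}
The first sequence in the minimum grows geometrically and the second decays geometrically. They cross at $2^n=t^{-\tau}$. Therefore
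\begin{equation}\label{eq:count}
\sum_n\mu_n(t)^{1/2}\le Ct^{-\tau/2},\qquad\#\{(n,\kappa):b_{n\kappa}>t\}\le C\sum_n\mu_n(t)\le Ct^{-\tau}.
\end{equation}

\medskip\noindent\emph{Step 2: the budget.}
Now fix $t=\sqrt\lambda$. Call $(n,\kappa)$ \emph{active} if $n\le J$ and $b_{n\kappa}>t$. For an active pair put $m_{n\kappa}=\lceil(b_{n\kappa}/t)^\eta\rceil$, and note that $m_{n\kappa}\le CN^{\eta/2}$. By \eqref{eq:count} and $2d\eta<\tau$,
\begin{equation}\label{eq:budget}
\sum_{\rm active}(Am_{n\kappa}^2)^d\le C\sum_{i\ge0}2^{2d\eta i}(2^it)^{-\tau}\le C\lambda^{-\tau/2}.
\end{equation}

\medskip\noindent\emph{Step 3: the centers.}
The scaled domain $\theta^{(n)}\odot[0,1]^d$ is a union of unit lattice cubes. For each active pair choose one of them, $\kappa'+[0,1]^d$, with $\|\kappa-\kappa'\|_\infty\le C$. Divide it into $(Am_{n\kappa}^2)^d$ congruent subcubes. In the original coordinates, the interior of each subcube has $\rho_X$-measure at least
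\[
L^{-1}2^{-J}(Am_{n\kappa}^2)^{-d}\ge cN^{-\tau/p-d\eta}.
\]
At each level a cube is chosen at most $C$ times. We can thus color the active pairs with at most $C\log N$ colors, so that pairs of one color have the same level and different cubes. Split the sample into disjoint blocks of size $\lfloor N/(C\log N)\rfloor$, one for each color.

By \eqref{eq:budget} there are at most $CN$ subcubes in all. Since $\tau/p+d\eta<1$, a union bound shows that, with probability at least $1-C\exp(-N^c)$, the interior of every subcube contains an input from the block of its color. On this event choose one such input in each subcube. No input is chosen twice. Off this event put $f_\vx=0$.

\medskip\noindent\emph{Step 4: the comparison function.}
For each active pair apply Lemma~\ref{lem:atom} in the variable $y=\theta^{(n)}\odot x-\kappa'$, with $m=m_{n\kappa}$ and $\Psi=\Phi(\cdot+\kappa'-\kappa)$. Only finitely many functions $\Psi$ occur, and bounded shifts change $w$ by a bounded factor. We obtain a combination $F_{n\kappa}$ of kernels $\cK_{\theta^{(n)}}(\cdot,x_i)$ with
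\[
|F_{n\kappa}(x)-\Phi_{n\kappa}(x)|\le C\,\frac t{b_{n\kappa}}\,w(\theta^{(n)}\odot x-\kappa).
\]
Put $f_\vx=\sum_{\rm active}a_{n\kappa}F_{n\kappa}$. It uses at most $J+1\le\log_2N+2$ bandwidths, all in $[1,\infty)^d$, so it is feasible. By \eqref{eq:budget}, $\lambda\cR_0(f_\vx)\le C\lambda^{r\tau}$.

On the unit cube, $|f_\vx-f_\rho|$ is bounded by the deterministic function
\[
H(x)=|f-E_Jf|(x)+C\sum_{n=0}^J\sum_\kappa2^{n/2}\min\{b_{n\kappa},t\}\,w(\theta^{(n)}\odot x-\kappa).
\]
The function $w$ is integrable, and $\sum_\kappa w(\cdot-\kappa)$ is bounded. So the $n$th inner sum is bounded by a constant. By the Cauchy--Schwarz inequality and \eqref{eq:mu}, its squared $L^2$ norm is at most $Ct^2\mu_n(t)$. With \eqref{eq:tail} and \eqref{eq:count}, we get
\[
\|H\|_\rho^2\le C\lambda^{r\tau}+Ct^{2-\tau}\le C\lambda^{r\tau},\qquad\|H\|_\infty\le C\log(2/\lambda).
\]
Since $r\tau<1$, we have $\log^2(2/\lambda)/N\le\lambda\log^2(2/\lambda)\le C\lambda^{r\tau}$. Applying \eqref{eq:bern} to $H$, and then Lemma~\ref{lem:oracle}, gives \eqref{eq:besov}.\qed

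\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Define $s>0$ by $\beta=2s/(2s+d)$. We show that the usual family of hard H\"older functions satisfies Assumption~\ref{as:D}.

Let $f_0\ne0$ be smooth and supported in $[1/4,3/4]^d$, with $|f_0|\le1/4$. Let $\psi\ne0$ be smooth and supported in $(0,1)^d$, with $|\psi|\le1$. Put $m=\lceil N^{1/(2s+d)}\rceil$ and $x_0=(1/4,\dots,1/4)$, and define
\[
f_\sigma(x)=f_0(x)+c_1m^{-s}\sum_{j\in\{0,\dots,m-1\}^d}\sigma_j\,\psi\big(2m(x-x_0)-j\big),\qquad\sigma_j\in\{-1,1\}.
\]
For small $c_1$ we have $|f_\sigma|\le1/2$ and $\|f_\sigma\|_2\ge\|f_0\|_2/2$. Let $y\in\{-1,1\}$ have conditional mean $f_\sigma(x)$. Changing one $\sigma_j$ moves $f_\sigma$ by a squared $L^2$ distance of order $c_1^2m^{-2s-d}$. The two laws of the sample then have Kullback--Leibler divergence at most $Cc_1^2Nm^{-2s-d}\le1$. Assouad's lemma \citep[Chapter~2]{tsybakov2009} gives a worst-case risk of at least $cm^{-2s}\ge c'N^{-\beta}$.

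It remains to verify Assumption~\ref{as:D} with a constant independent of $m$ and $\sigma$. The functions $f_\sigma$ are supported in $[1/4,3/4]^d$ and lie in a fixed H\"older ball of order $s$. Choose a smooth $\zeta$ supported in $[-1/4,1/4]^d$ such that $\Gamma=\zeta*e^{-\|\cdot\|_2^2}$ has integral $1$ and vanishing moments of orders $1,\dots,\lceil s\rceil$. This is possible because the conditions form a triangular linear system for the moments of $\zeta$, and finitely many moments can be prescribed freely.

For $t\ge1$ put $\theta=(t,\dots,t)$ and $v=t^{2d}\zeta(t\,\cdot)*f_\sigma$. Then $v$ is supported in the unit cube and $\|v\|_\rho\le Ct^d$. Since $\rho_X$ is uniform, $\cL_\theta v=t^d\,\Gamma(t\,\cdot)*f_\sigma$. Taylor's formula and the moment conditions give $\|\cL_\theta v-f_\sigma\|_\infty\le Ct^{-s}$. Hence
\[
\mathcal D(\gamma)\le C(t^{-2s}+\gamma t^d).
\]
For $\gamma\le1$, the choice $t=\gamma^{-1/(2s+d)}$ gives $\mathcal D(\gamma)\le C\gamma^\beta$. For $\gamma>1$, take $v=0$.\qed

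\end{document}
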